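# FINITELY ADDITIVE MARTINGALE MEASURES AND THE COST OF BOUNDED HEDGING IN DISCRETE TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** King and Korf price a contingent claim by superhedging with essentially bounded strategies, and show that this price is a maximum over finitely additive martingale measures. We ask whether finite additivity only makes the classical supremum attainable, or changes its value. For arbitrage-free markets with finitely many dates, finitely many bounded price processes and trivial initial information, we prove a dichotomy. In the first case the two prices agree on all bounded claims. The prices under growing position limits or vanishing per-share transaction costs then converge to the classical price uniformly over claims with values in $[0,1]$. In the second case some digital option has a classical price below its face value, yet costs its full face value under every position limit and every positive transaction cost. Both cases occur with one asset and two periods. A tightness condition on the conditional supports of the price increments is necessary and sufficient for the first. We also identify the largest gap between the two prices as a limiting distance from almost martingale measures to martingale measures.

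**Keywords:** superhedging, finitely additive measures, singular multipliers, position limits, transaction costs, conditional supports

**AMS Classification:** 91G20, 90C15, 60G42, 46N10

## 1. Introduction

Since the work of Dalang, Morton and Willinger [3], it has been known that a market with finitely many dates and assets is free of arbitrage exactly when it has an equivalent martingale measure. The least capital from which a bounded claim can be superhedged is then the supremum of its expectations under martingale measures, cf. [5, 7]. This theory allows arbitrary measurable portfolios, and the supremum need not be attained.

Stochastic programming approaches the problem differently. Rockafellar and Wets [12] work with essentially bounded decisions and obtain multipliers in the dual of $L^\infty$. King and Korf [9] applied this scheme to the writer of a claim, and found that the writer's fair price is attained by a finitely additive martingale measure. Henclová [6] showed that their pricing results need only the ordinary no-arbitrage condition, in place of their "no free lunch in the limit". Rokhlin [13] related the boundedness of expected gains under a loss constraint, which underlies the latter condition, to lower bounds on martingale densities. Pennanen and Perkkiö [10] developed stochastic programming without the boundedness restriction.

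It is tempting to read the King–Korf formula as the classical one with the supremum turned into a maximum. That reading requires the countably additive martingale measures to be weak\* dense among the finitely additive ones, and an elementary example shows that they need not be. The goal of this paper is to determine when they are, and what is lost when they are not. We have not found this question treated in the literature.

Several neighboring results are known. A quantitative no-arbitrage condition bounds the size of hedges, as in Rásonyi and Stettner [11]. If its constant is uniform, bounded strategies suffice, but we shall see that this is not necessary. Duality under a fixed portfolio constraint is standard [5, Chapter 9], and Fahim, Huang and Khalili [4] let a position limit tend to infinity in a model-free problem with given marginals. Acciaio, Backhoff-Veraguas and Pammer [1] develop pricing by measures whose drift is at most a given $\varepsilon>0$. In continuous time, Soner, Shreve and Cvitanić [14] proved that any positive proportional transaction cost makes the trivial hedge of a call optimal in the Black–Scholes model. We characterize the discrete-time markets in which the same thing happens to some digital option.

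Throughout, the market is arbitrage-free, has finitely many dates and finitely many bounded price processes, and starts from trivial information. Claims are bounded. Section 2 introduces the two prices and the largest gap $\Gamma$ between them over claims with values in $[0,1]$. Section 3 shows that the King–Korf price is the limit of superhedging prices as per-share transaction costs vanish.

Section 4 proves that the supremum over claims commutes with the removal of position limits. This gives an exact formula for $\Gamma$, and shows that convergence to the classical price for each claim is automatically uniform. The argument is of the gliding hump type. Its conclusion can fail with infinitely many assets.

In Section 5, $\Gamma$ is bounded above and below in terms of the conditional supports of the price increments. The two bounds vanish together. Section 6 shows that any gap is witnessed by a digital option priced at its face value. Section 7 assembles the equivalences and gives examples, including a European call.

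## 2. The Writer's Prices

Let $(\Xi,\mathcal F,P)$ be a probability space with a filtration $\mathcal F_0\subset\dots\subset\mathcal F_T=\mathcal F$, where $\mathcal F_0$ is $P$-trivial. Relations between random variables hold $P$-almost surely. The discounted prices of $J\ge1$ risky assets are $Z_t\in L^\infty(\mathcal F_t;\mathbb R^J_+)$. We choose units so that $\Delta Z_t:=Z_t-Z_{t-1}$ has Euclidean norm at most 1.

A *strategy* is a sequence $\theta=(\theta_0,\dots,\theta_{T-1})$ of $\mathcal F_t$-measurable vectors $\theta_t$ in $\mathbb R^J$. Its gains are
$$G_t(\theta):=\sum_{s=1}^t\theta_{s-1}\cdot\Delta Z_s .$$
We write $|\theta|\le M$ if $|\theta_t|\le M$ for all $t$.

We assume *no arbitrage*: $G_T(\theta)\ge0$ implies $G_T(\theta)=0$. An arbitrage can be confined to one period and normalized, so it makes no difference whether this is required of all strategies or only of bounded ones. It is therefore the "no free lunch" condition of [9]. We shall often use the following consequence. If $B\in\mathcal F_t$ and $Y$ is $\mathcal F_t$-measurable, then
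$$G_T(\theta)\ge Y\text{ on }B\quad\Longrightarrow\quad G_t(\theta)\ge Y\text{ on }B. \tag{2.1}$$
Otherwise, following $\theta$ from time $t$ on the event $B\cap\{G_t(\theta)<Y\}$ would be an arbitrage.

For $X\in L^\infty$ and $M>0$, put
$$\pi(X):=\inf\{v\mid v+G_T(\theta)\ge X\text{ for some }\theta\},$$
$$p_M(X):=\inf\{v\mid v+G_T(\theta)\ge X\text{ for some }\theta\text{ with }|\theta|\le M\},\qquad p(X):=\inf_Mp_M(X).$$
Summing the budget constraints in the writer's pricing problem $\mathcal P_{wp}$ of [9], with payouts $F_1,\dots,F_T$, shows that its value is $p(\sum_tF_t)$.

Let $\mathcal M$ be the set of countably additive probability measures $Q\ll P$ under which $Z$ is a martingale. Let $\mathcal Q$ be the weak\* compact convex set of finitely additive probability measures $Q\ll P$ with $E_QG_T(\theta)=0$ for all bounded $\theta$. Then
$$\pi(X)=\sup_{Q\in\mathcal M}E_QX,\qquad p(X)=\max_{Q\in\mathcal Q}E_QX. \tag{2.2}$$
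The first formula is the classical superhedging theorem [5, Chapter 7]. The second is [9, Theorem 4.4]. It also follows from the Hahn–Banach theorem, since $\mathcal Q$ is the set of linear functionals dominated by the sublinear functional $p$.

With $\mathcal X:=\{X\in L^\infty\mid0\le X\le1\}$, define
$$\Gamma:=\sup_{X\in\mathcal X}\{p(X)-\pi(X)\},\qquad\gamma(M):=\sup_{X\in\mathcal X}\{p_M(X)-\pi(X)\}.$$
Both $p$ and $\pi$ are positively homogeneous and commute with the addition of constants. Hence $\Gamma=0$ if and only if $p=\pi$ on $L^\infty$.

**Example 2.1.** Let $J=1$, $T=2$ and $Z_0=2$. Let $\Delta Z_1$ be uniform on $[-\frac12,\frac12]$, put $s:=|\Delta Z_1|$, and let $\Delta Z_2=\pm s$ according to an independent fair coin. The digital option
$$X=\mathbf 1_{\{\Delta Z_2>0\}}=\tfrac12+\frac{\Delta Z_2}{2s}$$
is replicable, and $\pi(X)=\frac12$. If $v+G_T(\theta)\ge X$ and $|\theta|\le M$, then $v+2Ms\ge1$ for arbitrarily small $s$. Thus $p(X)=1$.

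A gap forces a singular multiplier to appear before the last date.

**Proposition 2.2.** *If $X\in\mathcal X$ and $Q\in\mathcal Q$, then the purely finitely additive part of the restriction of $Q$ to $\mathcal F_{T-1}$ has mass at least $E_QX-\pi(X)$.*

**Proof.** Let $v+G_T(\theta)\ge X$. Let $\theta^M$ agree with $\theta$ before the first $t$ at which $|\theta_t|>M$, and be zero from then on. Let $E_M\in\mathcal F_{T-1}$ be the event that there is such a $t$. By (2.1), $v+G_T(\theta^M)\ge X-\mathbf 1_{E_M}$, so $E_QX\le v+Q(E_M)$. Since $P(E_M)\to0$, the countably additive part contributes nothing to $\lim_MQ(E_M)$. □

## 3. Transaction Costs and Almost Martingale Measures

Put $\theta_{-1}:=0$ and $\Lambda(\theta):=\sum_{t=0}^{T-1}|\theta_t-\theta_{t-1}|$. The superhedging price under a per-share transaction cost $\lambda>0$ is
$$c_\lambda(X):=\inf\{v\mid v+G_T(\theta)-\lambda\Lambda(\theta)\ge X\text{ for some }\theta\}.$$
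No bound is imposed on $\theta$ here.

**Proposition 3.1.** *For $X\in\mathcal X$ and $\lambda,M>0$,*
$$p_{1/\lambda}(X)\le c_\lambda(X)\le p_M(X)+2T\lambda M.$$
*Consequently $c_\lambda(X)\downarrow p(X)$ as $\lambda\downarrow0$, for every $X\in L^\infty$.*

**Proof.** We have $\max_t|\theta_t|\le\Lambda(\theta)\le2T\max_t|\theta_t|$, which gives the upper bound.

Suppose $v+G_T(\theta)-\lambda\Lambda(\theta)\ge X$, and let $\tau$ be the first $t$ with $|\theta_t|>1/\lambda$, or $\infty$ if there is none. On $\{\tau=t\}$ the cost is at least 1, so $v+G_T(\theta)\ge1$ there. By (2.1), $v+G_t(\theta)\ge1\ge X$ on this event. Hence the strategy $\theta_t\mathbf 1_{\{t<\tau\}}$ superhedges $X$ from $v$ and is bounded by $1/\lambda$. The limit extends from $\mathcal X$ to $L^\infty$ by scaling and adding constants. □

If prices are bounded away from zero, costs proportional to the value traded lie between two multiples of $\Lambda$. All our statements about $\lambda\downarrow0$ then apply to such costs as well.

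For a countably additive probability measure $R\ll P$, define its drift and its distance from $\mathcal M$ by
$$D(R):=\sum_{t=1}^TE_R\big|E_R\{\Delta Z_t\mid\mathcal F_{t-1}\}\big|,\qquad d(R):=\inf_{Q\in\mathcal M}\sup_{B\in\mathcal F}|R(B)-Q(B)|.$$
Put $\omega(\delta):=\sup\{d(R)\mid D(R)\le\delta\}$.

**Proposition 3.2.** *For $\delta,M>0$, we have $\omega(\delta)-M\delta\le\gamma(M)\le\omega(1/M)$.*

**Proof.** The strategies with $|\theta|\le M$ form a weak\* compact convex set, over which $E_RG_T(\theta)$ has maximum $MD(R)$. By the minimax theorem,
$$p_M(X)=\inf_{|\theta|\le M}\sup_RE_R\{X-G_T(\theta)\}=\sup_R\{E_RX-MD(R)\}.$$
The set $\mathcal X$ is also weak\* compact and convex, so
$$d(R)=\inf_{Q\in\mathcal M}\sup_{X\in\mathcal X}\{E_RX-E_QX\}=\sup_{X\in\mathcal X}\{E_RX-\pi(X)\}.$$
Therefore $\gamma(M)=\sup_R\{d(R)-MD(R)\}$. Both inequalities follow, since $0\le d(R)\le1$. □

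## 4. The Size of the Gap

Clearly $\gamma(M)\ge\Gamma$. The difficulty in proving that $\gamma(M)\to\Gamma$ is that the claim which is hardest to hedge depends on $M$. We shall glue a sequence of such claims into a single one.

**Lemma 4.1.** *Let $B_1,B_2,\dots$ be non-null events in a sigma-algebra $\mathcal G\subset\mathcal F$. Either some atom of $\mathcal G$ lies in infinitely many $B_n$, or there are $n_1<n_2<\cdots$ and pairwise disjoint non-null events $C_k\in\mathcal G$ with $C_k\subset B_{n_k}$.*

**Proof.** If infinitely many $B_n$ contain an atom, choose one in each. Either one atom is chosen infinitely often, or infinitely many distinct atoms are chosen, and distinct atoms are disjoint.

Otherwise infinitely many $B_n$ contain no atom. In these choose subsets $C_k'$ with $0<P(C'_{k+1})\le P(C'_k)/3$, and put $C_k:=C_k'\setminus\bigcup_{j>k}C_j'$. □

**Lemma 4.2.** *Suppose $X_n\in\mathcal X$, $M_n\to\infty$, $\pi(X_n)\to v$ and $p_{M_n}(X_n)\to w$. For every $\varepsilon>0$ there is an $X\in\mathcal X$ with $\pi(X)\le v+\varepsilon$ and $p(X)\ge w$.*

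**Proof.** We argue by induction on $T$, over all markets satisfying the standing assumptions. If $T=0$, claims are constants, and $X=v=w$ will do. Let $T\ge1$, and write $p_\infty:=\pi$.

*Prices at time 1.* For $X\in\mathcal X$ and $M\in(0,\infty]$, let $W^M(X)$ be the essential infimum of the $\mathcal F_1$-measurable $Y$ such that
$$Y+G_T(\theta)-G_1(\theta)\ge X\quad\text{for some }\theta\text{ with }|\theta|\le M.$$
It is nonincreasing in $M$, and lies in $[0,1]$ by (2.1). Such pairs $(Y,\theta)$ can be pasted along countable $\mathcal F_1$-measurable partitions, which has two consequences.

First, the restriction of $W^M(X)$ to $B\in\mathcal F_1$ depends only on the restriction of $X$ to $B$. If $B$ is an atom of $\mathcal F_1$, it is the price $p_M$ of $X$ in the $(T-1)$-period market conditioned on $B$. That market satisfies the standing assumptions.

Second, $W^M(X)+\delta$ is itself such a $Y$ for every $\delta>0$. Hence
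$$p_M(X)=\inf\{u\mid u+h\cdot\Delta Z_1\ge W^M(X)\text{ for some }h\in\mathbb R^J,\ |h|\le M\}. \tag{4.1}$$

In (4.1) we may project $h$ onto the linear span $H$ of the support of $\Delta Z_1$. By no arbitrage and compactness, there is an $r>0$ with $\operatorname{ess\,inf}h\cdot\Delta Z_1\le-r|h|$ for $h\in H$. A feasible pair with $u\le1$ and $h\in H$ thus has $|h|\le1/r$. So for $M\ge1/r$ the constraint $|h|\le M$ in (4.1) can be dropped, and the infimum is attained with $|h|\le1/r$.

*Passing to the limit in the first period.* Put $V_n:=W^\infty(X_n)$ and $W_n:=W^{M_n}(X_n)$. The optimal vectors in (4.1) for $\pi(X_n)$ converge along a subsequence to some $h$. We may therefore assume that
$$V_n\le v+\varepsilon/2+h\cdot\Delta Z_1\quad\text{for all }n. \tag{4.2}$$

Let $K_n\subset\mathbb R^{J+1}$ be the compact support of the law of $(\Delta Z_1,W_n)$. For large $n$, the number $p_{M_n}(X_n)$ is the unconstrained one-period price of $W_n$. By (2.2) for one period, $(0,p_{M_n}(X_n))$ belongs to $\operatorname{conv}K_n$. By Carathéodory's theorem it is a convex combination of $J+2$ points of $K_n$.

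Pass to a subsequence along which these points and their weights converge, to $(a_i,w_i)$ and $q_i$. If several $a_i$ coincide, keep one with the largest $w_i$ and give it their total weight. Now the $a_i$ are distinct, and
$$\sum_iq_i=1,\qquad\sum_iq_ia_i=0,\qquad\sum_iq_iw_i\ge w. \tag{4.3}$$
For suitable $\delta_n\to0$, the events
$$B_{n,i}:=\{|\Delta Z_1-a_i|+|W_n-w_i|<\delta_n\}\in\mathcal F_1$$
are non-null. After discarding finitely many $n$, the events $B_{n,i}$ and $B_{m,j}$ are disjoint whenever $i\ne j$.

*Construction of the claim.* For each $i$, apply Lemma 4.1 to $(B_{n,i})_n$ with $\mathcal G=\mathcal F_1$.

If it yields disjoint events $C_k\subset B_{n_k,i}$, set $X:=X_{n_k}$ on $C_k$.

If it yields an atom $B$, then $\Delta Z_1=a_i$ on $B$. Along a subsequence, the constant values of $W_n$ and $V_n$ on $B$ converge to $w_i$ and to some $v_i\le v+\varepsilon/2+h\cdot a_i$. By the induction hypothesis we can define $X$ on $B$, with values in $[0,1]$, so that on $B$
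$$W^\infty(X)\le v_i+\varepsilon/2,\qquad W^M(X)\ge w_i\ \text{ for all finite }M.$$

Set $X:=0$ wherever it has not been defined.

*The two estimates.* By (4.2) and $V_n\ge0$, the inequality $W^\infty(X)\le v+\varepsilon+h\cdot\Delta Z_1$ holds on each of these pieces. Thus $\pi(X)\le v+\varepsilon$.

Now let $M$ be finite and suppose $u+g\cdot\Delta Z_1\ge W^M(X)$. We claim that $u+g\cdot a_i\ge w_i$ for every $i$. In the case of an atom this is immediate. In the other case, as soon as $M_{n_k}\ge M$ we have $W^M(X)\ge W_{n_k}$ on $C_k$, so
$$u+g\cdot a_i\ge w_i-(1+|g|)\delta_{n_k}.$$
The claim follows on letting $k\to\infty$. Averaging with (4.3) gives $u\ge w$. By (4.1), $p_M(X)\ge w$ for every $M$. □

**Theorem 4.3.** *Under the assumptions of Section 2,*
$$\Gamma=\lim_{M\to\infty}\gamma(M)=\lim_{\lambda\downarrow0}\ \sup_{X\in\mathcal X}\{c_\lambda(X)-\pi(X)\}=\lim_{\delta\downarrow0}\omega(\delta).$$

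**Proof.** The function $\gamma$ is nonincreasing and at least $\Gamma$. Choose $X_n\in\mathcal X$ with $p_n(X_n)-\pi(X_n)\ge\gamma(n)-1/n$, and pass to a subsequence along which both prices converge. Lemma 4.2 gives $\Gamma\ge\lim_M\gamma(M)-\varepsilon$ for every $\varepsilon>0$. This proves the first equality. The others follow from Propositions 3.1 and 3.2. □

**Remark 4.4.** The first equality can fail when positions range over an infinite-dimensional space. Johnson, Nasseri, Schechtman and Tkocz [8, Corollary 1] construct a bounded operator $L$ on $\ell^\infty$ whose range is dense but proper. Take one period and $\Xi=\mathbb N\times\{-1,1\}$, with every point non-null. Let a position $h\in\ell^\infty$ gain $\sigma(Lh)(n)$ at $(n,\sigma)$. For $X(n,\sigma)=m(n)+\sigma f(n)$,
$$p_M(X)=\inf_{\|h\|_\infty\le M}\sup_n\{m(n)+|f(n)-(Lh)(n)|\}.$$
This tends to $\sup_nm(n)$, which is the supremum of the expectations of $X$ under countably additive martingale measures. So $\Gamma=0$. But the claims with $m=\frac12$ and $\|f\|_\infty\le\frac12$ give $\gamma(M)\ge\frac12$ for every $M$, since otherwise successive approximation would make $L$ surjective.

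## 5. Conditional Supports

For a nonempty compact set $A$ in the unit ball of $\mathbb R^J$ and for $\eta>0$, define
$$\rho(A,\eta):=\inf\big\{\operatorname{dist}(0,\operatorname{conv}S)\ \big|\ S\subset A\text{ finite and nonempty},\ \operatorname{conv}S\cap(-\eta\operatorname{conv}A)=\emptyset\big\},$$
with $\inf\emptyset=\infty$. If $0\in\operatorname{conv}A$, this is nondecreasing in $\eta$.

Think of $A$ as the set of possible price increments. The condition on $S$ says that some position gains more than $\eta$ on all of $S$ while losing less than 1 on $A$. If $\operatorname{conv}S$ passes close to the origin, every such position is large. A few special cases will be useful.

- If $\operatorname{conv}A$ contains the ball of radius $r$ about 0 in the linear span of $A$, then $\rho(A,\eta)\ge\eta r$.
- If $A$ is itself convex and $r>0$ is the largest such radius, then $\rho(A,\eta)=\eta r$ for $\eta<1$. Indeed, if $-x$ is a relative boundary point with $|x|=r$, then $\beta x\in A\setminus(-\eta A)$ for $\eta<\beta\le1$.
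- If $J=1$ and $\operatorname{conv}A=[-a,b]\ni0$, then $\rho(A,\eta)=\inf\{|x|\mid x\in A\setminus[-\eta b,\eta a]\}$.

The next lemma replaces a position with bounded losses by a bounded position.

**Lemma 5.1.** *Let $\varepsilon>0$ and $0=N_0<N_1\le\dots\le N_J$, and put $\eta_k:=\varepsilon/(1+N_{k-1})$. Suppose that $\rho(A,\eta_k)\ge1/N_k$ for $k=1,\dots,J$. If $h\cdot x\ge-1$ on $A$, then there is a $g$ with $|g|\le N_J$ such that*
$$\min\{h\cdot x,1\}\le\varepsilon+g\cdot x\quad\text{for all }x\in A.$$

**Proof.** Put $f(x):=\min\{h\cdot x,1\}-\varepsilon$. For a finitely supported measure $\mu$ on $A$, write $m(\mu):=\int x\,d\mu$. We show by induction on $k\le J$ that every nonnegative $\mu$ supported by at most $k$ points satisfies
$$\int f\,d\mu\le N_k|m(\mu)|. \tag{5.1}$$
This is trivial for $k=0$. For the induction step we may assume that $\mu$ is a probability measure, with support $S$.

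If $\operatorname{conv}S$ misses $-\eta_k\operatorname{conv}A$, then $|m(\mu)|\ge1/N_k$, and (5.1) holds because $f\le1$.

Otherwise there is a probability measure $\nu$ on $S$ with $m(\nu)=-\eta_ky$ for some $y\in\operatorname{conv}A$. Then $|m(\nu)|\le\eta_k$ and
$$\int f\,d\nu\le h\cdot m(\nu)-\varepsilon\le\eta_k-\varepsilon=-N_{k-1}\eta_k.$$
Let $\beta$ be the largest number with $\mu-\beta\nu\ge0$. The measure $\mu-\beta\nu$ is supported by at most $k-1$ points, so
$$\int f\,d\mu\le N_{k-1}\big(|m(\mu)|+\beta\eta_k\big)-\beta N_{k-1}\eta_k\le N_k|m(\mu)|.$$

Next suppose that the support of $\mu\ge0$ has more than $J$ points. It then carries a nonzero signed measure $\nu$ with $m(\nu)=0$, and we choose the sign so that $\int f\,d\nu\ge0$. This $\nu$ cannot be nonnegative, since that would give $\int f\,d\nu\le-\varepsilon\nu(A)<0$. Adding to $\mu$ the largest multiple of $\nu$ that preserves nonnegativity removes a point from the support, preserves $m(\mu)$, and does not decrease $\int f\,d\mu$. Hence (5.1) holds with $k=J$ for every finitely supported $\mu\ge0$.

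Finally, the minimax theorem, with $\mu$ ranging over finitely supported probability measures, gives
$$\min_{|g|\le N_J}\ \sup_{x\in A}\{f(x)-g\cdot x\}=\sup_\mu\Big\{\int f\,d\mu-N_J|m(\mu)|\Big\}\le0.\qquad\square$$

For $t=0,\dots,T-1$, let $A_t$ be the support of the regular conditional distribution of $\Delta Z_{t+1}$ given $\mathcal F_t$. It is an $\mathcal F_t$-measurable random compact set. A weak inequality between continuous functions of $\Delta Z_{t+1}$ with $\mathcal F_t$-measurable coefficients holds almost surely if and only if, almost surely, it holds at every point of $A_t$.

The sets $\{A\mid\rho(A,\eta)<\delta\}$ are open in the Hausdorff metric, so $\rho_t(\eta):=\rho(A_t,\eta)$ is $\mathcal F_t$-measurable. Define
$$\kappa_t(\eta):=\lim_{\delta\downarrow0}\ \sup_{Q\in\mathcal M}Q\big(\rho_t(\eta)<\delta\big).$$
No arbitrage implies that 0 lies in the relative interior of $\operatorname{conv}A_t$ [7, Theorem 3], and hence that $\rho_t(\eta)>0$. The condition $\kappa_t(\eta)=0$ says that the laws of $1/\rho_t(\eta)$ under the measures in $\mathcal M$ are uniformly tight. It always holds for $t=0$, because $\rho_0(\eta)$ is a constant.

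**Theorem 5.2.** *Under the assumptions of Section 2,*
$$\max_{0\le t<T}\ \sup_{\eta>0}\ \frac{\eta\,\kappa_t(\eta)}{1+\eta}\ \le\ \Gamma\ \le\ \sum_{t=0}^{T-1}\sup_{\eta>0}\kappa_t(\eta).$$

**Proof.** *The lower bound.* Fix $t,\eta,M$ and $0<\delta<\eta/M$, and let $E:=\{\rho_t(\eta)<\delta\}$. For $h\in\mathbb R^J$, let $\mathcal O_h$ consist of the compact sets $A$ with the following two properties:

- $h\cdot x>-1$ on $A$;
- some finite $S\subset\{x\in A\mid h\cdot x>\eta\}$ satisfies $\operatorname{dist}(0,\operatorname{conv}S)<\delta$.

The set $\mathcal O_h$ is open in the Hausdorff metric.

On $E$ there is a finite $S\subset A_t$ whose convex hull is within distance less than $\delta$ of the origin and misses $-\eta\operatorname{conv}A_t$. Separate these two compact convex sets strictly. The second contains 0, so we can normalize the separating hyperplane to be $\{h\cdot x=\eta\}$. Then $A_t\in\mathcal O_h$, and this remains true for a nearby rational $h$. On $E$, let $h$ be the first such rational vector in a fixed enumeration, and put $h:=0$ off $E$. This $h$ is $\mathcal F_t$-measurable.

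The claim $X:=\min\{h\cdot\Delta Z_{t+1},\eta\}$ has values in $[-1,\eta]$, and $\pi(X)\le0$. Suppose $u+G_T(\theta)\ge X$ with $|\theta|\le M$. By (2.1) at time $t+1$, almost surely
$$u+G_t(\theta)+\theta_t\cdot x\ge\min\{h\cdot x,\eta\}\quad\text{for all }x\in A_t.$$
On $E$, average over $S$ with weights whose barycenter has norm less than $\delta$. Off $E$, use $0\in\operatorname{conv}A_t$. The result is $u+G_t(\theta)\ge(\eta-M\delta)\mathbf 1_E$, whence
$$u\ge(\eta-M\delta)\pi(\mathbf 1_E)\ge(\eta-M\delta)\kappa_t(\eta).$$
Since $(X+1)/(1+\eta)\in\mathcal X$, this yields
$$\gamma\Big(\frac M{1+\eta}\Big)\ge\frac{(\eta-M\delta)\kappa_t(\eta)}{1+\eta}.$$
Let $\delta\downarrow0$, then let $M\to\infty$ and apply Theorem 4.3.

*The upper bound.* Let $\Gamma_t$ be the supremum of $p(X)-\pi(X)$ over $\mathcal F_t$-measurable $X\in\mathcal X$. Since $\Gamma_0=0$, it suffices to prove that $\Gamma_{t+1}\le\Gamma_t+\sup_\eta\kappa_t(\eta)$.

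Let $X\in\mathcal X$ be $\mathcal F_{t+1}$-measurable, choose $Q\in\mathcal Q$ with $E_QX=p(X)$, and fix $\varepsilon>0$. Put $N_0:=0$. For $k=1,\dots,J$ in turn, set $\eta_k:=\varepsilon/(1+N_{k-1})$ and choose $N_k>N_{k-1}$ so large that $E_k:=\{\rho_t(\eta_k)<1/N_k\}$ satisfies
$$Q(E_k)\le\inf_{\delta>0}Q\big(\rho_t(\eta_k)<\delta\big)+\varepsilon/J.$$
Let $E:=\bigcup_kE_k$. For $0<\delta<1/N_J$, let $E':=\{\rho_t(\eta_J)<\delta\}$. Since $\eta_J\le\eta_k$, the event $\{\rho_t(\eta_k)<\delta\}$ lies in $E_k\cap E'$. Thus $Q(E_k\setminus E')\le\varepsilon/J$, and $Q(E\setminus E')\le\varepsilon$.

Take $v>\pi(X)$ and $\theta$ with $v+G_T(\theta)\ge X$. Put
$$Y:=\min\{v+G_t(\theta),1\},\qquad h:=\theta_t\mathbf 1_{\{Y<1\}}.$$
Then $\pi(Y)\le v$. By (2.1), $Y\in\mathcal X$ and
$$-1\le X-Y\le\min\{h\cdot\Delta Z_{t+1},1\}.$$
Off $E$, Lemma 5.1 applies to $A_t$ and $h$. Fix a finite $\varepsilon$-net of the ball of radius $N_J$. Off $E$, let $g$ be its first member with $\min\{h\cdot x,1\}\le2\varepsilon+g\cdot x$ on $A_t$, and put $g:=0$ on $E$. Then $g$ is bounded and $\mathcal F_t$-measurable, and
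$$X\le\max\{Y,\mathbf 1_E\}+2\varepsilon+g\cdot\Delta Z_{t+1}.$$
Taking expectations under $Q$, we obtain
$$p(X)\le E_Q\max\{Y,\mathbf 1_{E'}\}+3\varepsilon\le\Gamma_t+\pi(\max\{Y,\mathbf 1_{E'}\})+3\varepsilon\le\Gamma_t+v+\pi(\mathbf 1_{E'})+3\varepsilon.$$
As $\delta\downarrow0$, $\pi(\mathbf 1_{E'})$ tends to $\kappa_t(\eta_J)\le\sup_\eta\kappa_t(\eta)$. Now let $v\downarrow\pi(X)$ and $\varepsilon\downarrow0$. □

## 6. Digital Options

We use a classical fact about finite discrete time with trivial initial information. An extreme point of the set of countably additive martingale measures of a $J$-dimensional price process defines a complete market. It is therefore purely atomic, with at most $(J+1)^T$ atoms; see [5, Section 5.4] and [7, Theorem 6]. The Stone representation makes this fact available for $\mathcal Q$.

**Lemma 6.1.** *An extreme point of $\mathcal Q$ takes only finitely many values on $\mathcal F$.*

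**Proof.** Let $\hat\Xi$ be the Stone space of $\mathcal F$ modulo null sets. Events $B$ correspond to clopen sets $\hat B$, and elements $Y$ of $L^\infty$ to continuous functions $\hat Y$. Let $\hat{\mathcal F}_t$ be the sigma-algebra generated by $\{\hat B\mid B\in\mathcal F_t\}$. The process $\hat Z$ is adapted to this filtration.

By compactness, a finitely additive probability measure $Q\ll P$ induces a unique countably additive $\hat Q$ on $\hat{\mathcal F}_T$. This is an affine bijection onto the probability measures on $\hat{\mathcal F}_T$. Moreover, $Q\in\mathcal Q$ if and only if $\int_{\hat B}\Delta\hat Z_{t+1}\,d\hat Q=0$ for all $t$ and all $B\in\mathcal F_t$. By the monotone class theorem, this says that $\hat Z$ is a $\hat Q$-martingale. An extreme $Q$ thus gives an extreme martingale measure $\hat Q$, to which the quoted fact applies. □

**Theorem 6.2.** *If $\Gamma>0$, there is an event $B$ with $\pi(\mathbf 1_B)<1=p(\mathbf 1_B)$. For this event, $p_M(\mathbf 1_B)=c_\lambda(\mathbf 1_B)=1$ for all $M,\lambda>0$.*

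**Proof.** The weak\* closure $\overline{\mathcal M}$ of $\mathcal M$ is a compact convex subset of $\mathcal Q$, and $\pi(X)=\max_{R\in\overline{\mathcal M}}E_RX$. Since $\Gamma>0$, it is a proper subset. By the Krein–Milman theorem, some extreme point $Q$ of $\mathcal Q$ lies outside it.

Suppose that $\pi(\mathbf 1_B)=1$ whenever $Q(B)=1$. For such $B$, the sets $\{R\in\overline{\mathcal M}\mid R(B)=1\}$ are nonempty and compact, and they have the finite intersection property. Hence some $R\in\overline{\mathcal M}$ vanishes on every $Q$-null event. By Lemma 6.1 the nonzero values of $Q$ are at least some $q\in(0,1)$, so $qR\le Q$. Then $(Q-qR)/(1-q)\in\mathcal Q$, and extremality forces $Q=R\in\overline{\mathcal M}$, a contradiction.

So there is a $B$ with $\pi(\mathbf 1_B)<1=Q(B)\le p(\mathbf 1_B)$. Finally, $p(\mathbf 1_B)$, $p_M(\mathbf 1_B)$ and $c_\lambda(\mathbf 1_B)$ are all at most 1, and the first is the smallest. □

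## 7. The Pricing Dichotomy

**Theorem 7.1.** *Consider an arbitrage-free market with finitely many dates, finitely many bounded price processes and trivial $\mathcal F_0$. The following are equivalent.*

(a) *$p(X)=\pi(X)$ for every $X\in L^\infty$.*

(b) *$\mathcal M$ is weak\* dense in $\mathcal Q$.*

(c) *$p_M\to\pi$ uniformly on $\mathcal X$ as $M\to\infty$.*

(d) *$c_\lambda\to\pi$ uniformly on $\mathcal X$ as $\lambda\downarrow0$.*

(e) *For every $\varepsilon>0$ there is a $\delta>0$ such that every countably additive probability measure $R\ll P$ with $D(R)\le\delta$ is within $\varepsilon$ of $\mathcal M$ in total variation.*

(f) *For every $t<T$ and $\eta>0$, $\ \sup_{Q\in\mathcal M}Q(\rho_t(\eta)<\delta)\to0$ as $\delta\downarrow0$.*

(g) *There is no event $B$ with $\pi(\mathbf 1_B)<1=p(\mathbf 1_B)$.*

(h) *The claims $X$ for which $p(X)=E_QX$ for some countably additive $Q\in\mathcal M$ are norm dense in $L^\infty$.*

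**Proof.** Condition (a) says that $\Gamma=0$. It is equivalent to (b) by (2.2) and separation. It is equivalent to (c), (d) and (e) by Theorem 4.3, to (f) by Theorem 5.2, and to (g) by Theorem 6.2.

The densities of the measures in $\mathcal M$ form a closed bounded convex subset of $L^1$. By the Bishop–Phelps theorem [2], the elements of $L^\infty$ that attain their supremum on it are norm dense. So (a) implies (h). Conversely, (h) gives $p=\pi$ on a dense set, and both functionals are Lipschitz. □

In particular, the two prices always agree when $T=1$. If the conditional supports are convex, let $r_t$ be the radius of the largest ball about 0, in the span of $A_t$, that $A_t$ contains, with $r_t=\infty$ if $A_t=\{0\}$. Then the prices agree if and only if each $1/r_t$ is uniformly tight under $\mathcal M$.

In the examples below, $Z_0$ is large enough to keep prices bounded away from zero, and the filtration is generated by $Z$. Each increment has conditional mean zero under $P$, so even the "no free lunch in the limit" condition of [9] holds. Unless stated otherwise, $J=1$, $T=2$, $\Delta Z_1$ is uniform on $[-\frac12,\frac12]$, and $s:=|\Delta Z_1|$. Note that $\sup_{Q\in\mathcal M}Q(s<\delta)=1$ for every $\delta>0$.

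**Example 7.2 (the largest possible gap).** Let $A_1=\{-s^2,s\}$ and $B=\{s<\varepsilon,\ \Delta Z_2>0\}$. Under any martingale measure the conditional probability of an upward move is $s/(1+s)$, so $\pi(\mathbf 1_B)\le\varepsilon$. As in Example 2.1, $p(\mathbf 1_B)=1$. Hence $\Gamma=1$. Here $\kappa_1(\eta)=1$ for all $\eta$, and both bounds in Theorem 5.2 are equalities.

**Example 7.3 (no gap, and slow convergence).** Let $A_1=\{-s,\ s\varphi(s),\ 1\}$, where $\varphi:(0,\frac12]\to(0,1]$ is continuous and nondecreasing. Then $\operatorname{conv}A_1=[-s,1]$ whatever $\varphi$ is, and the inradius $s$ of this interval about 0 is not bounded below. The point $-s$ lies outside $[-\eta,\eta s]$ only if $s>\eta$, and the point $s\varphi(s)$ does so exactly when $\varphi(s)>\eta$.

If $\varphi(0+)=c>0$, then $\kappa_1(\eta)=1$ for $\eta<c$, so $\Gamma\ge c/(1+c)$. If $\varphi(0+)=0$, then each $\rho_1(\eta)$ is bounded below by a positive constant, so $\Gamma=0$. Thus the convex hulls of the supports do not decide the question, and a uniform no-arbitrage constant is not necessary.

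When $\Gamma=0$, the convergence in (c) can be arbitrarily slow. Let $M\ge1$, $a=1/(4M)$ and $B=\{s\ge a,\ \Delta Z_2=s\varphi(s)\}$. The martingale condition gives $\pi(\mathbf 1_B)\le1/(1+\varphi(a))$. Averaging the superhedging inequality over $\Delta Z_1\downarrow a$ and $\Delta Z_1\uparrow-a$ gives $p_M(\mathbf 1_B)\ge1-Ma\varphi(a)$. Therefore
$$\gamma(M)\ge\tfrac14\,\varphi\Big(\frac1{4M}\Big).$$

**Example 7.4 (a European call).** Let $T=3$, let $\Delta Z_1$ be uniform on $[-\frac1{16},\frac1{16}]$, and let $\Delta Z_2=\pm s$. Let $\Delta Z_3=0$ if $\Delta Z_2>0$, and $\Delta Z_3=\pm1$ otherwise. The call $X=(Z_3-Z_0)^+$ differs from $(\Delta Z_3)^+$ by at most $2s\le\frac18$. The latter has expectation $\frac14$ under every measure in $\mathcal M$, so $\pi(X)\le\frac38$.

For a superhedge bounded by $M$, average over the last move on $\{\Delta Z_2<0\}$. This gives $v+2Ms\ge\frac12-2s$ for arbitrarily small $s$. Hence $p(X)\ge\frac12$.

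**Example 7.5 (no small increments are needed in the last period).** Add a second asset that does not move in the first period, and let
$$A_1=\{(\tfrac12,s),\ (\tfrac12,-s),\ (-\tfrac12,0)\}.$$
Every point of $A_1$ has length at least $\frac12$. The origin has barycentric coordinates $(\frac14,\frac14,\frac12)$, so the edge joining the first and third points misses $-\eta\operatorname{conv}A_1$ when $\eta<\frac13$. This edge passes through $(0,s/2)$. Hence $\kappa_1(\eta)=1$ for $\eta<\frac13$, and $\Gamma\ge\frac14$. This is why the definition of $\rho$ involves convex hulls of several points.

The singular components of the King–Korf pricing measure thus play one of two roles. When (f) holds, they serve only to attain the classical supremum. When (f) fails, they also account for the part of the cost of hedging that survives as transaction costs tend to zero. We have not treated unbounded prices or continuous time. The estimate $|m(\nu)|\le\eta_k$ in Lemma 5.1 and the induction in Lemma 4.2 are among the steps that would need replacing there.
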